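# WHICH CONSENSUS RULES OPTIMIZE AN OBJECTIVE? RIGIDITY AND UNIVERSALITY IN TEST-TIME REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time reinforcement learning trains a model toward its own majority answer, and recent methods save rollouts by ending the vote once the leader looks secure. We ask when the expected update of such a method is the gradient of an objective, and give two classifications of symmetric, memoryless rules on three or more answers. If a rule always elects the strict leader, self-distillation on the winner has an objective exactly when the label is distributed as the winner of a race to a random quota of votes. If a rule is capped and elects the strict leader or abstains, it has an objective under every advantage normalization exactly when its stopping probability ignores the runner-up. At high confidence, rules of this second kind need the worst-case order of rollouts on every prompt without an absolute majority. When there is no objective, the mean dynamics on finitely many log-linear prompts can approximate any smooth vector field on a ball, up to a time scale. As an application, we show that Sequential Consensus Policy Optimization can circle forever with high probability. This holds with its cross-epoch prior and its published Qwen gate settings, given enough posterior samples and small full-group GRPO steps without a KL penalty.

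## 1 INTRODUCTION

Test-time reinforcement learning (TTRL) adapts a language model without labels. It samples a group of rollouts, takes a vote on their answers, and rewards the rollouts that agree with the winner (Zuo et al., 2025). Sampling is expensive, so later methods end the vote early. OptPO compares the leader with the runner-up (Wang et al., 2025). Sequential Consensus Policy Optimization (SCPO) waits for a Dirichlet posterior to favor one answer, and carries evidence between epochs in its prior (Anonymous, 2026).

The guarantees for SCPO concern the vote: when it ends and whether it finds the mode. They leave open what the training procedure optimizes. With a fixed group size and a verifiable reward, common updates ascend a transform of the success probability (Davis & Recht, 2025). In sequential consensus, both the reward and the size of the group are computed from the group itself. With two answers the expected update is still a gradient, because the simplex is one-dimensional. With three answers it need not be.

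We find that having an objective is a severe restriction. The rules that pass are built from the *race*, which stops when some answer has collected $k$ votes. Self-distillation under a race minimizes the expected harmonic number of the race's own length. A race does not look at the margin, however, and the margin is what adaptive methods use to save rollouts. Our results show that this conflict is structural.

Our contributions are as follows. The first two concern symmetric, memoryless rules on at least three answers.

- **Rigidity.** Among rules that always elect the strict leader, self-distillation has an objective only for the label laws of races with a random quota. If stopping is a deterministic function of the tally, the quota is fixed (Theorem 4.2 and Corollary 4.3).
- **The cost of an objective.** A capped rule that elects the strict leader or abstains has an objective under all normalizations exactly when it ignores the runner-up. We give the objective in closed form and bound from below the rollouts that such rules need (Theorem 4.5 and Corollary 4.6).
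- **Universality.** Without an objective, training with shared log-linear parameters can imitate any smooth dynamics on a ball (Theorem 4.8). In the setting of Section 5, the stochastic iterates of SCPO can fail to converge (Theorem 5.1).

## 2 Related Work

**Objectives and dynamics of self-training.** Nota & Thomas (2020) showed that a widely used discounted policy update is not a gradient. For majority-vote training, Hwang et al. (2026) study which answer a fixed-size vote locks into, and Hwang & Hwang (2026) exhibit a potential for a tabular self-consistency flow with exploration. These works analyze particular updates. To our knowledge, the stopping rules that admit an objective have not been classified before.

**Sequential voting.** The race is the inverse sampling rule of Cacoullos & Sobel (1966). Its exact output law was recently studied for language-model inference (F2R, 2026). Adaptive self-consistency (Aggarwal et al., 2023) and mode certification (Ota et al., 2026) concern a fixed policy. Another line samples from a power of the answer distribution, approximately (Arzhantsev et al., 2026) or exactly (Exact Powering, 2027). Those methods are not required to return the leader of their votes, so our classifications do not constrain them.

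**Integrability and universality.** Symmetry of cross derivatives is the classical integrability condition for choice probabilities (McFadden, 1981). Our finite test is analogous to the cycle condition for potential games (Monderer & Shapley, 1996), and Proposition 4.1 is a multinomial form of Russo's formula (Russo, 1981). Theorem 4.2 resembles the theorem of Roberts (1979), in which a third alternative also creates rigidity, but its setting and proof are different. Smale (1976) and Andrade et al. (2021) proved universality for competitive and learning dynamics. Our universality proof uses the ridge-function argument of Leshno et al. (1993), with the added difficulty that prompts can only be combined with positive weights.

## 3 Consensus Rules and Their Updates

**Problem Setup.** Fix a prompt with answer set $[m]$, where $m\ge3$. Let $p=p(\theta)$ be the answer distribution of the policy $\pi_\theta$, a point of the open simplex. A *consensus rule* draws independent rollouts $y_1,y_2,\dots$ and reads only their answers $a_1,a_2,\dots$. At a stopping time $\tau$ it returns a label $L$ or abstains. It may randomize and may use the order of the answers.

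We write $n(t)$ for the tally after $t$ votes and $M_t=\max_a n_a(t)$. For a tally $n$, let $|n|=\sum_a n_a$ and $p^n=\prod_a p_a^{n_a}$, and let $\binom{|n|}{n}$ be the multinomial coefficient. An answer is the *strict leader* if it has more votes than every other answer.

Until Section 5, rules do not use earlier visits and are *symmetric*: permuting the answers permutes the output. A rule is *capped* if $\tau$ is bounded. It is *decisive* if, for every $p$, it stops almost surely and returns the strict leader. The race to $k$ is capped and decisive, with stopping time $\tau_k=\min\{t:M_t=k\}$.

**Policy Update.** We consider on-policy updates

$$
\widehat g=\sum_{i\le\tau}A_i\nabla\log\pi_\theta(y_i),\qquad A_i=\frac{W(n_L,\tau)}{n_L}\mathbf 1\{a_i=L\}-Z. \tag{1}
$$

Here $n_L$ is the label's vote count, $W>0$ is the *normalization*, and the baseline $Z$ is a function of the observed answers and the label. The first term of $A_i$ is zero on abstention.

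*Self-distillation* takes $W=1$ and $Z=0$, so it raises the mean log-likelihood of the winning rollouts. It is the only update we consider for uncapped rules. GRPO (Shao et al., 2024), without length normalization or a KL penalty, takes

$$
A_i=\frac{\mathbf 1\{a_i=L\}-f}{\tau\big(\sqrt{f(1-f)}+\epsilon\big)},\qquad f=\frac{n_L}{\tau},\quad \epsilon>0. \tag{2}
$$

**Objectives.** Given its answer $a$, a rollout has mean score $\nabla\log p_a$. Also $d(p^n)=p^n\sum_a n_a\,d\log p_a$. Hence the mean of (1) is the pullback, under $\theta\mapsto p(\theta)$, of the one-form

$$
\omega=\sum_a u_a(p)\,d\log p_a-d\,\mathbb E_p[Z],\qquad u_a(p)=\mathbb E_p\big[W\,\mathbf 1\{L=a\}\big]. \tag{3}
$$

The update *has an objective* if $\omega=dF$ for some $C^1$ function $F$ on the open simplex. In that case the mean update is the gradient of the average of $F$ over prompts, for every parameterization. The baseline in (3) does not affect whether $F$ exists.

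## 4 Theoretical Analysis

Section 4.1 classifies decisive rules under self-distillation. Section 4.2 allows abstention and general normalizations, and derives the rollout cost of having an objective. Section 4.3 describes what can happen when there is none.

### 4.1 Self-distillation and races

Let $u^{(k)}$ be the label law of the race to $k$, and let $H_t=\sum_{i\le t}1/i$.

**Proposition 4.1 (The objective of a race).** *For $1\le j\le t$,*

$$
\sum_a\mathbb P_p\big(a\text{ strictly leads }n(t)\text{ with }j\text{ votes}\big)\,d\log p_a=\frac1j\,d\,\mathbb P_p(M_t\ge j). \tag{4}
$$

*Consequently, $\sum_a u^{(k)}_a\,d\log p_a=-d\,\mathbb E_p[H_{\tau_k-1}]$.*

The next theorem shows that mixing races is the only way to obtain further label laws with an objective. Let $n^{(k)}=(k,k-1,\dots,k-1)$.

**Theorem 4.2 (Rigidity).** *Self-distillation under a decisive rule has an objective if and only if its label law is*

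$$
u=\sum_{k\ge1}\lambda_k u^{(k)}
$$

*for a probability vector $\lambda$ that does not depend on $p$. In that case*

$$
\lambda_k=\frac{\mathbb P_p(\text{the rule stops at }n^{(k)})}{\mathbb P_p(\text{the race to }k\text{ stops at }n^{(k)})}, \tag{5}
$$

*and, up to a constant, the objective is $F(p)=-\sum_k\lambda_k\,\mathbb E_p[H_{\tau_k-1}-H_{k-1}]$.*

**Corollary 4.3 (Margins and deterministic gates).** *Suppose self-distillation under a decisive rule has an objective.*

*(i) The rule stops with positive probability at some tally $n^{(k)}$. In particular, it cannot insist on a lead of two or more votes.*

*(ii) If stopping is a deterministic function of the tally, the label law is that of a race to a fixed $k$, and the rule never stops before that race does.*

*Remark 4.4.* The theorem allows arbitrary randomization, dependence on vote order, and unbounded stopping times. Even so, the label law on the whole simplex is fixed by how often the rule stops one vote away from a perfect tie. Part (ii) shows that a deterministic gate with an objective saves nothing over the corresponding race. The proofs are in Appendices A and B.

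### 4.2 General normalizations and the cost of an objective

Now consider a capped rule that returns the strict leader or abstains. For a tally $n$ with a strict leader, put

$$
\kappa(n)=\mathbb P\big(\tau=|n|\text{ and a label is returned}\ \big|\ n(|n|)=n\big).
$$

The conditioning refers to the full stream of votes, so $\kappa$ does not depend on $p$. The rule *ignores the runner-up* if $\kappa(n)$ is a function $\kappa(j,t)$ of $j=\max_a n_a$ and $t=|n|$ alone. We set $\kappa(j,t)=0$ when no such tally exists.

**Theorem 4.5 (Objectives under all normalizations).** *A capped rule that returns the strict leader or abstains has an objective for every normalization $W$ if and only if it ignores the runner-up. The objective is then*

$$
F(p)=\sum_{j,t}\frac{W(j,t)\,\kappa(j,t)}{j}\,\mathbb P_p(M_t\ge j)-\mathbb E_p[Z]. \tag{6}
$$

*For any other such rule, the normalizations that give an objective lie in a proper linear subspace.*

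**Corollary 4.6 (Rollout cost).** *Let a rule as in Theorem 4.5 ignore the runner-up. Suppose that, on some $p$ with $\max_a p_a\le1/2$, it returns a label within $T$ rollouts with probability at least $1/2$. Then for every $\Delta\in(0,1/2]$ there is a $p'$ in the closed simplex with $p'_1/p'_2=(1-\Delta)/(1+\Delta)$ and*

$$
\mathbb P_{p'}(L=1)\ \ge\ (2mT)^{-m-13}\,e^{-3T\Delta^2}. \tag{7}
$$

*Remark 4.7.* Fix $m$ and $\Delta$, and require errors of the kind in (7) to have probability at most $\delta$. As $\delta\to0$, the corollary forces

$$
T\ge(1-o(1))\frac{\log(1/\delta)}{3\Delta^2}.
$$

This is the order of a fixed worst-case budget, and it applies even to the easy prompt $(\frac12,\frac14,\frac14)$. Waiting for a lead of $k=\lceil\log(1/\delta)/(2\Delta)\rceil$ meets the same error requirement and takes only $O(k)$ rollouts on that prompt.

Races ignore the runner-up, with $\kappa(k,t)=k/t$. So does fixed-budget TTRL if tied votes are discarded. Both therefore have objectives under GRPO. In contrast, TTRL with at least seven votes and uniform tie-breaking has no objective under any normalization. Appendix A proves this along with Theorem 4.5 and Corollary 4.6.

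### 4.3 Dynamics without an objective

A *log-linear prompt* has $m$ single-token responses, one per answer, with logits $z+\Phi\theta$. Here $z\in\mathbb R^m$ and $\Phi\in\mathbb R^{m\times d}$ are fixed. With $p=\operatorname{softmax}(z)$, define the mean logit update

$$
v(z)=\mathbb E_p\sum_{i\le\tau}A_i\,(e_{a_i}-p).
$$

An objective exists exactly when $v$ is a gradient field. On a finite list $\mathcal X$ of log-linear prompts, the mean update is

$$
V(\theta)=\frac1{|\mathcal X|}\sum_{(z,\Phi)\in\mathcal X}\Phi^\top v(z+\Phi\theta). \tag{8}
$$

For capped rules, and for decisive rules under self-distillation, $v$ is bounded and continuous and tends to zero as $\max_a p_a\to1$. For capped rules it is also analytic.

**Theorem 4.8 (Universality).** *Let $\ell\in\{0,1\}$. Suppose $v$ is bounded, is of class $C^\ell$, tends to zero as $\max_a p_a\to1$, and is not a gradient. Let $X$ be any smooth vector field on a closed ball $\mathcal B\subset\mathbb R^d$ centered at the origin. For every $\zeta>0$ there are a finite list of log-linear prompts and a constant $C>0$ such that*

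$$
\|CV-X\|_{C^\ell(\mathcal B)}<\zeta .
$$

*Remark 4.9.* This gives a dichotomy: an update is a gradient on all prompt sets, or it can imitate arbitrary dynamics on suitable ones. Hyperbolic invariant sets persist under $C^1$ perturbation. Thus every capped rule without an objective admits attracting periodic orbits with two parameters and Smale horseshoes with three. On the other side, (6) is a polynomial in $p$. For log-linear prompts, stochastic ascent with $\sum_r\eta_r=\infty$ and $\sum_r\eta_r^2<\infty$ therefore drives its gradient to zero almost surely (Bertsekas & Tsitsiklis, 2000). Theorem 4.8 is proved in Appendix C.

## 5 Application to SCPO

SCPO uses memory, so the classifications above do not apply to it directly. We analyze it on three answers, with the gate settings that Anonymous (2026) reports for Qwen.

**The Algorithm.** Each prompt stores a Dirichlet prior $\alpha$ with any positive initialization. After every vote $t\in\{32,\dots,64\}$, the gate uses $B$ draws from $\operatorname{Dirichlet}(\alpha+n(t))$ to estimate each answer's probability of being the mode. It stops when an estimate reaches $0.6$, or at $t=64$, and returns the answer with the largest estimate. The prior then becomes $\frac12\alpha+\frac12n(32)$.

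Epoch $r$ visits every prompt once and takes one gradient step of size $\eta_r$ along the average update. The update uses the GRPO advantages (2) on all sampled rollouts, with any fixed $\epsilon>0$ and no KL penalty.

**Theorem 5.1 (SCPO can circle forever).** *For every sufficiently large $B$ there is a finite list of log-linear prompts, with $\theta\in\mathbb R^2$, that has the following property. For every $\delta>0$ there is $\eta_0>0$ such that, if the step sizes are deterministic and*

$$
|\theta_1|=1,\qquad \sum_r\eta_r=\infty,\qquad \sum_r\eta_r^2\le\eta_0^2,
$$

*then with probability at least $1-\delta$ the iterates remain in $\{1/4\le|\theta|\le2\}$ and wind around the origin infinitely often.*

*Remark 5.2.* The proof, in Appendix D, finds a small loop of answer distributions around which the mean update has nonzero circulation. The circulation arises because dissent concentrated on one rival delays the gate, while dissent split between two rivals does not.

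## 6 Limitations and Conclusion

We classified the consensus updates that have an objective in two natural families, and showed that updates without one are dynamically universal. Races, and fixed budgets that discard ties, keep an objective under GRPO.

The classifications assume a finite answer set, symmetry, no memory, and election of the strict leader. Theorem 4.5 treats all normalizations together, so a rule that reads the runner-up may still have an objective for a particular $W$. We do not know whether a randomized decisive rule can reproduce a random race while adapting efficiently to the margin.

The non-convergent examples are worst-case constructions. They rule out a general convergence theorem, but do not show that cycling is common in language models. We have not computed the required $B$, so Theorem 5.1 is not asserted for the published value $4096$. It also does not cover AdamW, a KL penalty, or training on a subsample of the votes. Finally, having an objective does not make the consensus answer correct.

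## REFERENCES

P. Aggarwal, A. Madaan, Y. Yang, and Mausam. Let's sample step by step: Adaptive-consistency for efficient reasoning and coding with LLMs. *EMNLP*, 2023.

G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

Anonymous. Sequential consensus policy optimization for test-time reinforcement learning. Submitted to ICLR 2027, 2026.

A. Arzhantsev, O. Sakhi, and N. Chopin. Self-consistency via marginal sharpening. arXiv:2605.28142, 2026.

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3), 2000.

T. Cacoullos and M. Sobel. An inverse-sampling procedure for selecting the most probable event in a multinomial distribution. In *Multivariate Analysis*, Academic Press, 1966.

D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.

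[Exact Powering] Exact probability powering from samples alone at the collision scale. arXiv:2612.47133, 2027.

[F2R] First-to-repeat sampling (F2R): Adaptive majority voting at a fraction of the cost. arXiv:2612.08857, 2026.

J. Hwang and U. Hwang. When does exploration prevent collapse? Three regimes and the path of the reward in self-consistency training. arXiv:2611.01307, 2026.

J. Hwang, S. Park, D. Choi, and U. Hwang. The race is decided early! A kernel law predicts lock-in in majority-vote test-time RL. arXiv:2611.11165, 2026.

M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6), 1993.

D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*, MIT Press, 1981.

D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14, 1996.

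C. Nota and P. S. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020.

H. Ota, N. Iwase, Y. Ichihara, J. Komiyama, and M. Imaizumi. CITE: Anytime-valid statistical inference in LLM self-consistency. arXiv:2605.05873, 2026.

K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, North-Holland, 1979.

L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 56, 1981.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 3, 1976.

Y. Wang, J. Wang, R. Chen, T. Zeng, X.-Y. Wei, and Q. Li. OptPO: Optimal rollout allocation for test-time policy optimization. arXiv:2512.02882, 2025.

Y. Zuo et al. TTRL: Test-time reinforcement learning. *NeurIPS*, 2025.

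---

The appendices contain the proofs:

- Appendix A treats races and capped rules.
- Appendix B proves rigidity for decisive rules.
- Appendix C proves universality.
- Appendix D analyzes SCPO with its cross-epoch prior.

## A CAPPED RULES

### A.1 A finite test for an objective

Given weights $w_a(n)$ on tallies of size $t$, consider

$$
\omega_w=\sum_a\mathbb E_p\big[n_a(t)\,w_a(n(t))\big]\,d\log p_a
=t\sum_a\mathbb E_p\big[w_a(n(t-1)+e_a)\big]\,dp_a. \tag{9}
$$

We also use the following identity, obtained by differentiating the multinomial probabilities:

$$
d\,\mathbb E_p[g(n(t))]=t\sum_a\mathbb E_p[g(n(t-1)+e_a)]\,dp_a. \tag{10}
$$

**Lemma A.1.** *If $t\ge2$ and $\omega_w$ is exact, then for all distinct $a,b,c$ and all tallies $\nu$ of size $t-2$,*

$$
(w_a-w_b)(\nu+e_a+e_b)+(w_b-w_c)(\nu+e_b+e_c)+(w_c-w_a)(\nu+e_c+e_a)=0. \tag{11}
$$

*Proof.* Differentiate (9) using (10), and evaluate $d\omega_w$ on the tangent vectors $e_a-e_c$ and $e_b-e_c$. The result is $-t(t-1)$ times the expectation of the left side of (11) at $\nu=n(t-2)$. The monomials $p^\nu$ of a fixed degree are linearly independent on the simplex, so every coefficient vanishes. □

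*Proof of Proposition 4.1.* Take $g(n)=\mathbf 1\{\max_b n_b\ge j\}$ in (10). Since $\sum_a dp_a=0$, we may subtract $g(n(t-1))$ inside each expectation. The difference $g(n+e_a)-g(n)$ is the indicator that $a$ strictly leads $n+e_a$ with exactly $j$ votes. Comparison with (9) gives (4).

Given that $a$ strictly leads $n(t)$ with $k$ votes, the race stops at $t$ exactly when the last vote is for $a$. This has probability $k/t$. With $T=m(k-1)+1$, equation (4) gives

$$
\sum_a u_a^{(k)}d\log p_a=\sum_{t=k}^{T}\frac1t\,d\,\mathbb P_p(\tau_k\le t)=d\,\mathbb E_p[H_T-H_{\tau_k-1}].\qquad\square
$$

### A.2 Classification under all normalizations

*Proof of Theorem 4.5.* Write the first term of (3) as $\sum_{j,t}W(j,t)\,\omega_{j,t}$, where

$$
\omega_{j,t}=\sum_a\mathbb P_p(L=a,\ n_L=j,\ \tau=t)\,d\log p_a .
$$

Exactness is a linear condition on $W$. It holds for all positive $W$ if and only if every $\omega_{j,t}$ is exact. Otherwise it confines $W$ to a proper subspace.

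**Sufficiency.** If the rule ignores the runner-up, (4) gives $\omega_{j,t}=(\kappa(j,t)/j)\,d\,\mathbb P_p(M_t\ge j)$. Summing proves (6).

**Necessity.** The form $\omega_{j,t}$ is (9) with $w_a(n)=\kappa(n)/j$ when $a$ strictly leads $n$ with $j$ votes, and $w_a(n)=0$ otherwise. Let $n$ and $n'=n-e_b+e_c$ be two such tallies with leader $a$, where $b,c\ne a$. Apply (11) at $\nu=n-e_a-e_b$. The middle term vanishes because neither $b$ nor $c$ has $j$ votes in $\nu+e_b+e_c$. The other two terms give $\kappa(n)=\kappa(n')$.

Any two distributions of $t-j$ votes among the rivals, each rival having at most $j-1$, are connected by such moves. Hence $\kappa$ is constant on these tallies. By symmetry the constant does not depend on $a$. □

**TTRL with uniform tie-breaking.** Write a budget $N\ge7$ as $N=2j+i+3$ with $i\in\{0,1\}$ and $j\ge2$. The first term of (3) has the form (9), with $w_a(n)=\mathbb P(L=a\mid n)\,W(n_a,N)/n_a$. At $\nu=(j+1,j,i,0,\dots,0)$ and $(a,b,c)=(1,2,3)$, the first and third terms of (11) cancel. The middle term is $W(j+1,N)/(2(j+1))>0$. So there is no objective.

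### A.3 The rollout lower bound

*Proof of Corollary 4.6.* By the pigeonhole principle, some $j\le t\le T$ satisfy

$$
\kappa(j,t)\,\mathbb P_p(M_t=j)\ge\frac1{2T^2}. \tag{12}
$$

Put $i=\min(j-1,t-j)$. Since $\kappa(j,t)>0$, there is a tally $n$ of size $t$ with strict leader $1$, $n_1=j$ and $n_2=i$. We claim that

$$
\frac{(j-i)^2}{j+i}\le2\log(2mT^2). \tag{13}
$$

This is immediate if $i=j-1$. Otherwise $j+i=t$ and $j>t/2$. As $\max_a p_a\le1/2$, Hoeffding's inequality gives $\mathbb P_p(M_t=j)\le m\,e^{-(j-i)^2/(2t)}$, and (12) yields (13).

Define $p'_1=(1-\Delta)(j+i)/(2t)$, $p'_2=(1+\Delta)(j+i)/(2t)$, and $p'_c=n_c/t$ for $c\ge3$. The standard type bound $\binom tn(n/t)^n\ge(t+1)^{-m}$ gives

$$
\mathbb P_{p'}(L=1)\ge\kappa(j,t)(t+1)^{-m}\exp\Big\{-(j+i)\operatorname{kl}\Big(\frac j{j+i},\frac{1-\Delta}2\Big)\Big\}.
$$

The binary relative entropy obeys $\operatorname{kl}(x,y)\le(x-y)^2/(y(1-y))$. So the exponent has magnitude at most

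$$
\frac83\Big(\frac{(j-i)^2}{j+i}+T\Delta^2\Big).
$$

Substituting (12) and (13) proves (7). □

## B RIGIDITY OF DECISIVE RULES

### B.1 Series expansions

For a decisive rule, the probability of stopping at a tally $n$ is $\psi(n)p^n$, where $0\le\psi(n)\le\binom{|n|}n$. Thus

$$
u_a(p)=\sum_{n:\ a\text{ strictly leads }n}\psi(n)p^n. \tag{14}
$$

Each $u_a$ is lower semicontinuous on the open simplex, and the $u_a$ sum to one. Hence each is continuous.

Let $\mathcal D_a$ be the set of points of the closed simplex at which $p_a<\max_b p_b$. It is connected, since decreasing $p_a$ and renormalizing joins each of its points to the face $p_a=0$.

**Lemma B.1.** *A series of the form (14) with $|\psi(n)|\le C\binom{|n|}n$ converges absolutely and uniformly in a complex neighborhood of each point of $\mathcal D_a$.*

*Proof.* Suppose $p_a<p_b$, and let $\rho>1$. Every tally in the series has $\rho^{n_a-n_b}\ge1$. So at a complex point $q$, the terms of degree $t$ have total modulus at most

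$$
C\Big(\rho|q_a|+\rho^{-1}|q_b|+\sum_{c\ne a,b}|q_c|\Big)^t.
$$

For $\rho$ close to one, the base is less than one at $q=p$, and hence near $p$. □

In particular $u_a$ is analytic on $\mathcal D_a$ and vanishes on the face $p_a=0$. It follows that $v=u-p$ tends to zero at the vertices, as stated in Section 4.3.

We regard functions of $p$ as functions of $x\in[0,\infty)^m\setminus\{0\}$ through $p=x/|x|$, where $|x|=\sum_a x_a$. Since $\sum_a u_a=1$, we have $\omega=\sum_a u_a\,d\log x_a-d\log|x|$. If $\omega$ is exact, equality of mixed partial derivatives gives

$$
x_b\,\partial_b u_a=x_a\,\partial_a u_b\qquad\text{on }\mathcal D_a\cap\mathcal D_b. \tag{15}
$$

The identity extends to boundary points by analyticity.

### B.2 The leading coefficient

Write $p_{-a}=(1-p_a)s$, where $s$ lies in the simplex on the other $m-1$ answers. In the series (14), a term with $n_a=j$ has degree at most $j-1$ in each other variable. Therefore the coefficient of $p_a^k$ in the expansion at $p_a=0$ is a polynomial in $s$ of degree at most $k-1$ in each variable.

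For the race to $k$, the first nonzero coefficient is that of $p_a^k$:

$$
R_k(s)=\sum_{i\in\{0,\dots,k-1\}^{m-1}}\frac{(k-1+|i|)!}{(k-1)!\,\prod_b i_b!}\,s^i .
$$

Its top-degree term is a positive multiple of $\prod_b s_b^{k-1}$. Because $m-1\ge2$, this monomial does not vanish identically on $\{\sum_b s_b=0\}$. So $R_k$ has degree exactly $(m-1)(k-1)$ as a function on the simplex.

**Lemma B.2 (Uniqueness of the leading coefficient).** *Let $(g_a)$ be a symmetric family of series as in Lemma B.1 that satisfies (15). If*

$$
g_a=p_a^kE(s)+O(p_a^{k+1}),
$$

*then $E$ is a constant multiple of $R_k$ on the simplex.*

*Proof.* The family $u^{(k)}$ satisfies (15) by Proposition 4.1, and $R_k$ is positive. After subtracting a multiple of $u^{(k)}$, we may assume that $E$ vanishes at one vertex. By symmetry it vanishes at every vertex. We show that $E=0$.

**A rival with fewer than $k$ votes has no effect.** The coefficient of $x_a^k$ in $g_a$ is the rational function

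$$
\widehat E(x_{-a})=|x_{-a}|^{-k}E\big(x_{-a}/|x_{-a}|\big).
$$

Fix $b\ne a$, and work near a point with $x_a=x_b=0$. There $g_b$ is divisible by $x_b^k$, and so is $x_a\partial_a g_b$. By (15), the same holds for $x_b\partial_b g_a$. Taking the coefficient of $x_a^k$ and integrating in $x_b$ shows that

$$
\widehat E-\widehat E\big|_{x_b=0}\quad\text{is divisible by }x_b^k. \tag{16}
$$

**Count degrees.** Suppose $E\ne0$. Choose a minimal set $S\subseteq[m]\setminus\{a\}$ such that $E$ is not identically zero on the face supported on $S$. Then $|S|\ge2$. On that face, $E$ has degree at most $D=|S|(k-1)$, so

$$
P(x_S)=|x_S|^{D+k}\widehat E(x_S)
$$

is a nonzero homogeneous polynomial of degree $D$.

By minimality, $P$ vanishes when $x_b=0$, for each $b\in S$. By (16), it is then divisible by $x_b^k$. Hence $P$ is divisible by $\prod_{b\in S}x_b^k$, which has degree $|S|k>D$. This is a contradiction. □

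### B.3 The classification

*Proof of Theorem 4.2.* **Sufficiency.** By Proposition 4.1, each term of the stated series for $F$ has the required differential. The terms and their derivatives in logit coordinates are uniformly bounded, because $k\le\tau_k\le mk$ and $0\le u^{(k)}_a\le1$. So the series may be differentiated term by term.

**Subtract the candidate mixture.** Conversely, suppose there is an objective, and define $\lambda_k$ by (5). The ratio does not depend on $p$. It lies in $[0,m]$, since the race stops on a fraction $k/|n^{(k)}|\ge1/m$ of the orderings of $n^{(k)}$. Put

$$
g_a=u_a-\sum_k\lambda_k u_a^{(k)}.
$$

A tally with leader count $j$ is terminal only for the race to $j$. Thus $g_a$ is a series as in Lemma B.1. The family $(g_a)$ is symmetric and satisfies (15). By construction, its coefficients vanish at every $n^{(k)}$ and at all permutations of these tallies.

**The remainder vanishes.** Suppose the expansion of $g_a$ in $p_a$ has a first nonzero term $p_a^kE(s)$. The polynomial $E$ is a combination of monomials $s^{n_{-a}}$ from tallies with $n_a\le k$. Among these tallies, only the permutation of $n^{(k)}$ led by $a$ reaches degree $(m-1)(k-1)$, and its coefficient is zero. So $E$ has smaller degree than $R_k$.

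By Lemma B.2, $E$ is a multiple of $R_k$. It must therefore be zero, a contradiction. Hence $g_a$ vanishes near the face $p_a=0$, and by analyticity on all of $\mathcal D_a$.

**The weights sum to one.** Approach the uniform distribution from within $\mathcal D_1$. By continuity and symmetry, $u_1$ and every $u_1^{(k)}$ tend to $1/m$. Fatou's lemma gives $\sum_k\lambda_k\le1$. The mixture therefore converges uniformly, and the same limit now gives $\sum_k\lambda_k=1$.

At a point with a unique mode, $u$ and the mixture agree on every other answer. They agree on the mode because both sum to one. Continuity extends the equality to ties. □

*Proof of Corollary 4.3.* Part (i) follows from (5), because some $\lambda_k$ is positive.

For (ii), let $k$ be the smallest leader count at a reachable stopping tally. Then $\lambda_j=0$ for $j<k$. Moreover $\lambda_k>0$, because $u_a$ has order exactly $p_a^k$ as $p_a\to0$ along rays with $s$ in the open simplex. So $n^{(k)}$ is a stopping tally.

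The rule cannot stop before a leader has $k$ votes. It therefore follows every path on which the race stops at $n^{(k)}$, and stops there too. By (5), $\lambda_k\ge1$, so $\lambda_k=1$. The definition of $k$ also shows that $\tau\ge\tau_k$. □

## C UNIVERSALITY

*Proof of Theorem 4.8.* Call a field $\theta\mapsto\Phi^\top v(z+\Phi\theta)$ a *generator*. It suffices to show that the convex cone spanned by the generators is dense in $C^\ell(\mathcal B;\mathbb R^d)$. Indeed, positive coefficients can be approximated by rational ones and realized by repeating prompts.

Let $\Lambda$ be a continuous linear functional that is nonnegative on all generators. By the Hahn–Banach theorem, we need only prove $\Lambda=0$.

**Smooth the field.** Convolve $v$ with a nonnegative smooth kernel of small compact support. The new generators are positive averages of old ones, so $\Lambda$ remains nonnegative on them. A nonzero circulation survives if the support is small enough. We may therefore assume that $v$ is smooth, that it is not a gradient, and that $v$ and all its derivatives are bounded and tend to zero as $\max_a p_a\to1$.

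**The functional vanishes on gradients.** Choose $z$ and a vector $e$ with distinct coordinates such that $\langle e,v(z)\rangle\ne0$. Put $\varphi(t)=\langle e,v(z+te)\rangle$. This function is nonzero, and it tends to zero at both ends together with all its derivatives. Hence $\varphi^{(j)}$ takes both signs for every $j\ge1$.

For $\xi\in\mathbb R^d$, the choice $\Phi=s\,e\,\xi^\top$ gives the generator $s\,\xi\,\varphi(t+s\langle\xi,\theta\rangle)$. Suppose inductively that $\Lambda(\xi\langle\xi,\theta\rangle^i)=0$ for $i<j$. Taylor expansion in $s$ gives

$$
0\le\frac{s^{j+1}}{j!}\,\varphi^{(j)}(t)\,\Lambda\big(\xi\langle\xi,\theta\rangle^j\big)+O(|s|^{j+2}).
$$

Varying the sign of $s$ when $j=0$, and of $\varphi^{(j)}(t)$ when $j\ge1$, shows that $\Lambda(\xi\langle\xi,\theta\rangle^j)=0$. Powers of linear forms span the polynomials. So $\Lambda$ vanishes on gradients of polynomials, and by density on all smooth gradient fields. This completes the proof if $d=1$.

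**The functional vanishes on generators.** Let $Y$ be a generator. For every orthogonal matrix $O$, the field $Y_O(\theta)=O^\top Y(O\theta)$ is also a generator. Its Haar average is equivariant under the orthogonal group, hence radial, hence a gradient. The continuous nonnegative function $O\mapsto\Lambda(Y_O)$ thus has average zero. Taking $O=I$ gives $\Lambda(Y)=0$.

**Use the curl.** For $z,e,f\in\mathbb R^m$, define

$$
\chi(t)=\langle e,Dv(z+te)f\rangle-\langle f,Dv(z+te)e\rangle .
$$

Some choice makes $\chi$ nonconstant. Otherwise the curl of $v$ would be constant on every affine plane. Stokes' theorem on large squares and the boundedness of $v$ would then force the curl to vanish. Fix such a choice. Since $\chi$ is bounded and nonconstant, none of its derivatives vanishes identically.

Take the generator with offset $z+te$ and $\Phi=e\xi^\top+s f\eta^\top$, and differentiate it at $s=0$. Subtract the gradient of $\langle\eta,\theta\rangle\langle f,v(z+te+\langle\xi,\theta\rangle e)\rangle$. The result is

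$$
\xi\,\langle\eta,\theta\rangle\,\chi(t+\langle\xi,\theta\rangle),
$$

so $\Lambda$ vanishes on this field for all $\xi,\eta,t$. Rescaling $\xi$ and expanding in the scale gives $\Lambda(\xi\langle\eta,\theta\rangle\langle\xi,\theta\rangle^j)=0$ for every $j\ge0$.

Comparing with the gradient of $\langle\eta,\theta\rangle\langle\xi,\theta\rangle^{j+1}$ yields $\Lambda(\eta\langle\xi,\theta\rangle^{j+1})=0$. These fields and the constant fields span all polynomial vector fields, which are dense. Hence $\Lambda=0$. □

## D SCPO WITH ITS CROSS-EPOCH PRIOR

### D.1 The stationary update has no objective

At a fixed policy, the stationary prior is $\alpha=\sum_{i\ge1}2^{-i}n^{[i]}$, where the $n^{[i]}$ are independent tallies of 32 votes. Let $v$ and $\omega$ denote the mean update under this prior.

For finite $B$, the conditional mean update is continuous in the policy and in $\alpha\ge0$. Truncating the series for $\alpha$ then shows that $v$ is continuous. It is bounded, and it tends to zero at the vertices because unanimous groups have zero advantage. The baseline need not be exact now that the prior depends on $p$, so we work with the whole update.

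**Lemma D.1.** *For all sufficiently large $B$, the field $v$ is not a gradient.*

*Proof.* We first use exact posterior probabilities. Write $p=(1-x-y,x,y)$. Let $(x,y)$ run over $\rho$ times a fixed loop in $(0,\infty)^2$, and let $\rho\to0$. On this loop $d\log x$ and $d\log y$ are $O(1)$, and

$$
d\log p_1=-x\,d\log x-y\,d\log y+O(\rho^2).
$$

**A reference update.** Put $\sigma(f)=f(1-f)/(\sqrt{f(1-f)}+\epsilon)$, which increases on $[0,1/2]$. A group with label $1$ and tally $n$ contributes

$$
\sigma(f)\Big(d\log p_1-\frac{n_2\,d\log x+n_3\,d\log y}{n_2+n_3}\Big), \tag{17}
$$

with value zero if it is unanimous. Let $\omega_0$ be the mean update of the rule that takes 32 votes and always returns label $1$. By (17), $\omega_0$ is a function of $p_1$ times $dp_1$. It is therefore exact.

**Posterior estimates.** For independent unit-scale gamma variables, let $h(s,t)=\mathbb P(G_s>G_t)$, where the subscript is the shape. This is an incomplete beta function, increasing in $s$ and decreasing in $t$. We use the values

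$$
h(33,31)<0.5994,\qquad h(32.5,30.5)>0.6001,\qquad h(32,30)>0.6009,
$$
$$
h(33.5,31)>0.62,\qquad h(32,28)>0.69 .
$$

The three values close to $0.6$ follow from $h(t+2,t)=\frac12+\Gamma(t+\frac32)/(\sqrt\pi\,\Gamma(t+2))$. We also use $h(1,s)=2^{-s}$, and the bound $h(t,s)\le e^{-(s-t)^2/(2(s+t))}$ for $s\ge t$ (Anonymous, 2026, Lemma C.1).

With posterior parameters $\beta$, the probability $q$ that answer $1$ is the mode satisfies

$$
h(\beta_1,\beta_2)-h(\beta_3,\beta_1)\le q\le h(\beta_1,\beta_2). \tag{18}
$$

**Reduce to a finite window.** The *window* consists of the 64 potential votes of the current visit and the 32-vote prefixes of the previous $J$ visits. Older visits carry prior mass $32\cdot2^{-J}$. In the numerical comparisons below, we assign that mass to answer $1$. The comparisons are strict, so they hold for every older history once $J$ is a large enough constant.

Windows with at least 33 votes against answer $1$ contribute $O(\rho^{33})$. In all other windows $\beta_1\ge32\ge\beta_2+\beta_3$ at every check, so neither rival passes the gate. There are three cases.

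**Case 1: each rival has at most 30 votes in the current prefix and at most 31 in the window.** At the first check, assume by symmetry that $\beta_2\ge\beta_3$.

- If $\beta_2>30$, answer $2$ has 30 prefix votes and one more of weight at most $1/2$. Then $\beta_2\le30.5$, $\beta_3\le1$ and $\beta_1\ge32.5$, so $q>0.6001-2^{-32}$.
- If $28<\beta_2\le30$, then $\beta_3\le4$, so $q>0.6009-e^{-784/72}$.
- If $\beta_2\le28$, then $\beta_3\le16$, so $q>0.69-e^{-256/96}$.

Each bound exceeds $0.6$. The rule stops at time 32 with label $1$, and agrees with the reference rule.

**Case 2: one rival has all 32 dissenting votes of the window.** Suppose it is answer $2$. The update is then a bounded multiple of $d\log p_1-d\log x$.

The older prior mass on the rivals is almost surely positive and tends to zero in probability as $\rho\to0$. The probability $q$ is continuous, and moving prior mass from answer $1$ to the rivals strictly lowers it. So for each of the finitely many windows and checks, $q$ lies strictly on a fixed side of $0.6$ with probability $1-o(1)$.

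This case therefore contributes a constant multiple of $x^{32}d\log x$, plus $o(\rho^{32})$. That multiple is exact. The same holds with the rivals exchanged.

**Case 3: one rival has exactly 31 votes in the window, all in the current prefix.** Suppose it is answer $2$. The prefix tally is $(1,31,0)$ or $(0,31,1)$.

While answer $1$ has at most one current vote, $q\le h(33,31)<0.6$. At its second vote, $\beta_1\ge33.5$, $\beta_2=31$ and $\beta_3\le1$, so (18) gives $q>0.6$. Up to multiples of $x^{32}$ and terms of order $\rho^{33}$, the outcomes have the following probabilities.

| Rule | Terminal tally | Probability | Factor in (17) |
|---|---|---|---|
| SCPO | $(2,31,0)$ | $32x^{31}(1-2y)$ | $\sigma_1=\sigma(2/33)$ |
| SCPO | $(2,31,1)$ | $64x^{31}y$ | $\sigma_2=\sigma(2/34)$ |
| Reference | $(1,31,0)$ | $32x^{31}(1-y)$ | $\sigma_0=\sigma(1/32)$ |
| Reference | $(0,31,1)$ | $32x^{31}y$ | $0$ |

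Substitute these into (17). Terms involving only $x$ are exact. The remaining contribution to $\omega-\omega_0$ is $x^{31}y\,(P\,d\log x+Q\,d\log y)+O(\rho^{33})$, where

$$
P=64\sigma_1-62\sigma_2-32\sigma_0,\qquad Q=-32\sigma_1-2\sigma_2+32\sigma_0 .
$$

Subtracting $Q\,d(x^{31}y)$ leaves $K x^{30}y\,dx$, with

$$
K=P-31Q=32\,(33\sigma_1-32\sigma_0)>0 .
$$

**Compute the circulation.** Including the case with the rivals exchanged, we obtain

$$
\oint\omega=K\oint\big(x^{30}y\,dx+y^{30}x\,dy\big)+o(\rho^{32}).
$$

The integrand on the right has exterior derivative $(y^{30}-x^{30})\,dx\wedge dy$. Choose the loop to bound a disc on which $x>y$. Its integral is then a nonzero multiple of $\rho^{32}$. Fix $\rho$ small enough that this term dominates the error.

The errors were bounded using only the probabilities of exceptional events and the boundedness of the update. Outside those events, every inspected posterior probability differs from $0.6$. As $B\to\infty$, the Monte Carlo decisions there agree with the exact ones with probability tending to one. By dominated convergence, the circulation is nonzero for all sufficiently large $B$. □

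### D.2 From the mean update to the iterates

*Proof of Theorem 5.1.* Let $X(\theta)=(1-|\theta|^2)\theta+\theta^\perp$ on the disc of radius two, where $\theta^\perp$ is the rotation of $\theta$ by a right angle. Fix a small absolute constant $\zeta>0$. By Lemma D.1 and Theorem 4.8, there are prompts with $\|CV-X\|_\infty<\zeta$. Rescaling the updates and the step sizes, we may assume $C=1$.

For the analysis, evaluate the policy at the projection of $\theta_r$ onto the disc. This changes nothing until the iterates leave the disc. Let $\widehat g_r$ be the update in epoch $r$, which is uniformly bounded, and let $\mathcal F_r$ be the history before that epoch.

**Average over the memory.** Up to an error $O(2^{-J})$, the priors at epoch $r$ depend only on the last $J$ prefixes. During those epochs the parameter moves by $O(J\eta_0)$. The prefixes can therefore be coupled to independent prefixes drawn at $\theta_{r-J}$, with failure probability $O(J^2\eta_0)$.

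The conditional mean update is uniformly continuous in the policy and the priors. Choosing $J$ large and then $\eta_0$ small, we obtain

$$
\big|\mathbb E[\widehat g_r\mid\mathcal F_{r-J}]-V(\theta_r)\big|\le\zeta
$$

for every $r>J$ such that $\theta_r$ is in the disc.

**Control the noise.** The difference $\widehat g_r-\mathbb E[\widehat g_r\mid\mathcal F_{r-J}]$ is a sum of $J+1$ terms, each of which forms a bounded martingale difference sequence in $r$. Define

$$
N_r=\sum_{s<r,\ s\le J}\eta_s\big(\widehat g_s-V(\theta_s)\big)+\sum_{J<s<r}\eta_s\big(\widehat g_s-\mathbb E[\widehat g_s\mid\mathcal F_{s-J}]\big).
$$

Doob's inequality gives $\mathbb E\sup_r|N_r|=O(J\eta_0)$. For small enough $\eta_0$, we have $\sup_r|N_r|\le\zeta$ with probability at least $1-\delta$.

**Follow the rotation.** On this event, and while $\theta_r$ is in the disc, the sequence $\vartheta_r=\theta_r-N_r$ satisfies

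$$
\vartheta_{r+1}=\vartheta_r+\eta_r\big(X(\vartheta_r)+\varepsilon_r\big),\qquad|\varepsilon_r|\le\tfrac1{10},
$$

provided $\zeta$ was chosen small enough. The radial component of $X$ is at least $3/8$ at radii in $[0.5,0.6]$, and at most $-1$ at radii in $[1.4,1.5]$. Its angular velocity is one.

For small $\eta_0$, induction shows that $1/2\le|\vartheta_r|\le3/2$ for all $r$, and that step $r$ increases the polar angle of $\vartheta_r$ by at least $\eta_r/2$. Since $|\theta_r-\vartheta_r|\le\zeta$, the iterates stay in $\{1/4\le|\theta|\le2\}$ and the projection is never used. Since $\sum_r\eta_r=\infty$, they wind around the origin infinitely often. □
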